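# Exact Finite-Sample Calibration of a Dirichlet Posterior for Doubly Censored Data on a Grid

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove a finite-sample counterpart of the Bernstein-von Mises theorem for the value $F(t)$ of a distribution function under independent double censoring. Let $t$ and the censoring times lie on a grid of $k$ points, and give each cell of the grid one unit of Dirichlet prior mass. If all cells have positive probability, the posterior distribution function at the true value becomes exactly uniform after a suitable random removal of $k$ items, the last one only in part. An item is an observation or a unit of prior mass. Bounding the effect of the removals yields explicit credible limits, for $F(t)$ and for two-sample differences, that have at least nominal coverage for every sample size, every lifetime distribution and every censoring design on the grid. For a fixed grid and a regular design, the one-sample limits are asymptotically efficient. The lower limit needs no restriction on the censoring times below $t$.

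*Key words and phrases:* Bernstein-von Mises theorem, Dirichlet process, doubly censored data, exact confidence interval.

## 1. Introduction

Consider independent positive lifetimes $X_1,\dots,X_n$ with distribution function $F$. Subject $i$ is watched during a window $(Z_i,Y_i]$, where $0\le Z_i\le Y_i\le\infty$, $Z_i<\infty$ and $Y_i>0$. The record of this subject is the set

$$
\begin{cases}\{X_i\} & \text{if } Z_i<X_i\le Y_i \quad\text{(exact)},\\ (0,Z_i] & \text{if } X_i\le Z_i\quad\text{(left censored)},\\ (Y_i,\infty) & \text{if } X_i>Y_i\quad\text{(right censored)}.\end{cases}
$$

The windows are assumed independent of the lifetimes. We condition on them, so they need not be independent of each other or identically distributed. The parameter of interest is $F(t)$ at a fixed time $t$.

Turnbull (1974) studied maximum likelihood estimation for grouped data of this kind. Large-sample theory for the continuous case is due to Chang and Yang (1987), Chang (1990), and Gu and Zhang (1993). Kim (2009) gave a Bernstein-von Mises theorem for the Dirichlet process prior of Ferguson (1973). It says that credible intervals are confidence intervals in the limit, under regularity conditions. His simulations show that coverage can still be far from nominal at $n=200$. This raises the question of what the posterior guarantees for a given $n$.

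Without censoring the answer is classical. Placing one unit of prior mass on either side of $t$ gives the limits of Clopper and Pearson (1934); see also Walley (1996). For the mean, the corresponding statement was conjectured by Gaffke (2005) and proved by Vlassis and Thomas (2026). For right censoring, Fay, Brittain and Proschan (2013) introduced beta product limits and proved their validity under progressive Type II censoring. Two-sample versions are in Fay, Proschan and Brittain (2015) and Fay, Mateja and Grieco (2026). Related fiducial intervals, with asymptotic justification, are in Cui and Hannig (2019) and Cui, Hannig and Kosorok (2021).

The beta product form depends on the censoring sets being nested. It is lost once a right censoring time precedes a left censoring time. We know of no finite-sample coverage theorem for a Dirichlet posterior in that situation.

Our aim is to prove one. For a grid of $k$ points, Theorem 1 shows that the posterior probability of lying below the true value is an exact pivot after $k$ items have been removed. Theorem 2 turns this into credible limits with guaranteed coverage, and Theorem 3 does the same for two samples. Theorems 2 and 3 make no continuity or positivity assumption. Theorem 4 shows that, for a fixed grid and a regular design, the guarantee costs nothing to first order.

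The results are pointwise in $t$. Their cost grows with the number of grid points above $t$ for the lower limit, and below $t$ for the upper limit. The two-sided interval is therefore meant for grouped censoring times, as in Turnbull (1974). We do not prove that it is efficient when the censoring times are continuously distributed.

The proof integrates out one nuisance coordinate at a time, paying for each with one item. A discrete conservation law survives every step and finally forces uniformity. The idea of letting posterior probabilities telescope along monotone changes of the sample comes from Vlassis and Thomas (2026), and Zhu and Duchi (2026) use leave-one-out identities for tests of a mean. We need no result from these papers, nor Kim's identification of the direct and indirect posteriors.

Section 2 describes the posterior and the credible limits. Section 3 constructs the pivot, and Section 4 derives the coverage theorems. Section 5 contains an illustration. A comparison lemma is proved in the Appendix.

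## 2. The Posterior and Its Two Alterations

Fix a grid $0=s_0<s_1<\cdots<s_k<s_{k+1}=\infty$ that contains all $Z_i$ and $Y_i$, with $t=s_\tau$ for some $1\le\tau\le k$. Cell $c$ is $(s_{c-1},s_c]$. We write $u_j$ for the parameter $F(s_j)$ and $\theta_j$ for its true value, with $u_0=0$ and $u_{k+1}=1$.

Replace each exact observation by its cell. The *outcome* of a subject then has endpoints $(a,b)$ and likelihood $u_b-u_a$. There are three types.

- Type $\mathsf E$ in cell $c$ has endpoints $(c-1,c)$.
- Type $\mathsf L$ at $j$ has endpoints $(0,j)$, where $2\le j\le k$.
- Type $\mathsf R$ at $j$ has endpoints $(j,k+1)$, where $1\le j\le k-1$.

In particular, left censoring at $s_1$ and right censoring at $s_k$ count as type $\mathsf E$.

A Dirichlet process whose base measure has unit mass in each cell makes $(u_1,\dots,u_k)$ uniform on the ordered simplex. We regard the prior mass in cell $c$ as a *prior item*, with an outcome of type $\mathsf E$ in that cell. Together with the subjects there are $n+k+1$ *items*. Let $x$ be the full list of their outcomes.

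A *partial sample* $y$ assigns outcomes to some of the items. We write $y-o$ and $y+o$ for removing and adding an item with outcome $o$. A cell is *open* in $y$ if its prior item is present, and *closed* otherwise. If some cell is open, put

$$
M_y(du)=\prod_{\text{subjects in }y}(u_b-u_a)\prod_{c\text{ open}}I(u_c>u_{c-1})\prod_{c\text{ closed}}\delta(u_c-u_{c-1})\,du, \tag{2.1}
$$

and let $|M_y|$ be its total mass. Then $M_x/|M_x|$ is the posterior. Removing an item of type $\mathsf E$ lowers the Dirichlet parameter of its cell by one, and a closed cell gets no probability.

The marginal of $u_\tau$ can be computed recursively. For a function $f$ on $(0,1)$, define

$$
\mathsf Ef(u)=\int_0^uf(v)\,dv,\qquad \mathsf Lf(u)=uf(u),\qquad \mathsf Rf(u)=(1-u)f(u).
$$

For the point mass at zero, set $\mathsf E\delta_0=1$ and $\mathsf L\delta_0=\mathsf R\delta_0=\delta_0$. Start from $\delta_0$, and do the following for $c=1,\dots,j$.

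1. If cell $c$ is open, apply $\mathsf E$ once for each item of type $\mathsf E$ in it.
2. Apply $\mathsf L$ or $\mathsf R$ once for each item of that type at $c$.

Call the result $\mu_j(y)$. The mirror construction starts from $\delta_1$, integrates over $(u,1)$, and uses the cells and grid points above $t$. Call its result $\nu(y)$. Define

$$
f_y=\begin{cases}\delta_0&\text{if }\mu_\tau(y)=\delta_0,\\ \delta_1&\text{if }\mu_\tau(y)\ne\delta_0\text{ and }\nu(y)=\delta_1,\\ \mu_\tau(y)\,\nu(y)&\text{otherwise},\end{cases}
$$

normalized to be a probability law. Since $\int_0^u(u-v)^Nf(v)\,dv=N!\,\mathsf E^{N+1}f(u)$, the law $f_y$ is the normalized marginal of $u_\tau$ under $M_y$ whenever $M_y\neq0$. Put
$$p(y)=f_y([0,\theta_\tau]).$$

Write $f\preceq g$ if $g/f$ is nondecreasing, with $\delta_0$ the least element and $\delta_1$ the greatest. This order implies stochastic order. Lemma A in the Appendix and its mirror image give the following property.

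**(M)** Adding an item of type $\mathsf L$, or of type $\mathsf E$ in a cell $c\le\tau$, moves $f_y$ weakly up in the order $\preceq$. Adding any other item moves it weakly down.

We now define two altered samples.

- **The lower sample $\underline x$.** Remove one item of type $\mathsf E$ from each cell $c\le\tau$, choosing a subject if possible. Remove one item of type $\mathsf L$ at each $j>\tau$ that has one. Remove the latest item of type $\mathsf L$ at or below $\tau$, if there is one.
- **The upper sample $\overline x$.** Remove one item of type $\mathsf E$ from each cell $c>\tau$, choosing a subject if possible. Remove one item of type $\mathsf R$ at each $j<\tau$ that has one. Remove the earliest item of type $\mathsf R$ at or above $\tau$, if there is one.

Thus $f_{\underline x}$ is a Dirichlet posterior with no prior mass below $t$, computed without a few left censored observations. The convention $\mathsf L\delta_0=\delta_0$ also discards those that precede every observation of type $\mathsf E$. For $0<\gamma<1$, the credible limits are

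$$
\underline q_\gamma=\inf\{u:f_{\underline x}([0,u])\ge\gamma\},\qquad \overline q_\gamma=\sup\{u:f_{\overline x}([u,1])\ge\gamma\}.
$$

They depend only on the observed data and the grid.

## 3. An Exact Pivot

Throughout this section we assume

$$
0<\theta_1<\cdots<\theta_k<1. \tag{3.1}
$$

**Theorem 1.** *Under (3.1), one can remove $k$ items from $x$ in succession, with probabilities depending only on $x$ and $\theta$, so that the following holds. If $y$ and $z$ are the partial samples after $k-1$ and $k$ removals, then $M_y$ and $M_z$ are nonzero. Moreover, a point $U$ drawn uniformly between $p(y)$ and $p(z)$ is, unconditionally, exactly uniform on $(0,1)$.*

### 3.1. Eliminating the nuisance coordinates

For an interval of indices $J=\{c,\dots,d\}\subset\{1,\dots,k\}$ and an outcome $o$ with endpoints $(a,b)$, let

$$
\epsilon_J(o)=I(b\in J)-I(a\in J).
$$

Cells $c$ and $d+1$ are the *boundary cells* of $J$. Suppose both are open in $y$. Translating the coordinates in $J$ leaves the delta factors in (2.1) unchanged. The product rule therefore gives, in the sense of distributions,

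$$
\sum_{i\in J}\frac{\partial}{\partial u_i}M_y=\sum_{o\in y}\epsilon_J(o)M_{y-o}. \tag{3.2}
$$

We eliminate the indices in the order $1,\dots,\tau-1$, and then $k,k-1,\dots,\tau+1$. At each stage, integrate $M_y$ over the eliminated coordinates, and let $m(y)$ be the resulting density at the true values of the remaining ones. By (3.1), this density is a polynomial near that point. Initially $m(x)$ is the probability of the data.

Each remaining index $i$ carries an interval $J_i$ containing it, initially $\{i\}$. These intervals will stay disjoint. We denote their list by $\mathbf J$.

We describe the elimination of an index $j<\tau$. The steps with $j>\tau$ are mirror images. Let $A=J_j$ and $B=J_{j+1}$, so that $A$ ends at $j$ and $B$ begins at $j+1$. Let $N$ be the number of subjects in $y$ of type $\mathsf E$ in cell $j+1$. Define

$$
h(y)=\begin{cases}1&\text{if }\mu_j(y)=\delta_0,\\[2pt] 0&\text{if }\mu_j(y)\neq\delta_0\text{ and cell }j+1\text{ is closed},\\[4pt] \dfrac{\int_0^{\theta_j}(\theta_{j+1}-u)^N\mu_j(y)(u)\,du}{\int_0^{\theta_{j+1}}(\theta_{j+1}-u)^N\mu_j(y)(u)\,du}&\text{otherwise},\end{cases}
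$$

and

$$
r(y,o)=\epsilon_A(o)\{h(y-o)-h(y)\}.
$$

Then $r\ge0$. Indeed, $\epsilon_A(o)=1$ for type $\mathsf L$ at a point of $A$ and for type $\mathsf E$ in the left boundary cell of $A$. Adding such an item cannot increase $h$, by Lemma A. Next, $\epsilon_A(o)=-1$ for type $\mathsf R$ at a point of $A$ and for type $\mathsf E$ in cell $j+1$. Adding such an item cannot decrease $h$. All other outcomes have $\epsilon_A(o)=0$.

Let $m'$ be the function $m$ after $j$ has been eliminated. Let $g_y$ be the measure in $u_j$ obtained from $M_y$ by integrating out the previously eliminated coordinates and fixing the others at their true values. It has total mass $m'(y)$, density $m(y)$ at $\theta_j$, and mass $m'(y)h(y)$ on $(-\infty,\theta_j]$.

If the boundary cells of $A$ are open, (3.2) gives $g_y'=\sum_o\epsilon_A(o)g_{y-o}$. Integration over the real line yields $\sum_o\epsilon_A(o)m'(y-o)=0$. Integration over $(-\infty,\theta_j]$ then yields

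$$
m(y)=\sum_{o\in y}r(y,o)\,m'(y-o). \tag{3.3}
$$

The step consists of removing $o$ with probability $r(y,o)m'(y-o)/m(y)$ and updating the intervals.

- If $o$ is of type $\mathsf E$ in cell $j+1$, replace $J_{j+1}$ by $A\cup B$. We call this a *merger*.
- Otherwise keep $J_{j+1}=B$ and discard $A$.

A cell closed by this step is not a boundary cell of any surviving interval. So all boundary cells stay open, and (3.3) applies at every step.

### 3.2. A conservation law

For bookkeeping, give the prior item of cell $c$ a second, *dummy* outcome with endpoints $(c,c-1)$. In the definitions of closed cells, $\mu_j$, $\nu$, $f_y$ and $h$, an item with a dummy outcome is treated as absent. Hence $r(y,o)=0$ when $o$ is a dummy. A partial sample with no dummy outcome is called *proper*.

For every item and every $J$, the sum of $\epsilon_J(o)$ over the possible outcomes of that item is now zero. For a subject this holds because its outcomes partition the time axis. For a function $\psi$ of partial samples, let

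$$
\nabla_J\psi(z)=\sum_o\epsilon_J(o)\,\psi(z+o),
$$

where $o$ runs over all possible outcomes of all items absent from $z$. These operators commute, since $\nabla_J\nabla_{J'}\psi$ is a sum over ordered pairs of distinct absent items. Also $\nabla_{A\cup B}=\nabla_A+\nabla_B$ for disjoint $A$ and $B$.

We define weights $\phi(y,\mathbf J)\ge0$ recursively. Initially $\phi=1$ if all items are present, with dummy outcomes allowed, and $\phi=0$ otherwise. After a step, the weight of a state is the sum of $r(y,o)\phi(y,\mathbf J)$ over all transitions leading to it. Dummies are never removed. By (3.3) and induction, for proper $y$,

$$
\Pr\{\text{the current state is }(y,\mathbf J)\}=\phi(y,\mathbf J)\,m(y). \tag{3.4}
$$

**Lemma 1.** *At every stage, for each remaining index $i$ and each choice of the intervals other than $J_i$,*

$$
\sum_{J_i}\nabla_{J_i}\phi(\cdot,\mathbf J)=0. \tag{3.5}
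$$

**Proof.** Initially this is the zero-sum property of $\epsilon_J$. Suppose it holds before $j<\tau$ is eliminated. Write $\phi_{AB}$ for the weight, suppressing the other intervals.

Adding an outcome can change $h$ only if it is of type $\mathsf E$ in a cell $c\le j+1$, or of type $\mathsf L$ or $\mathsf R$ at an index at most $j$. Among these, only type $\mathsf E$ in cell $j+1$ has $\epsilon_B\neq0$, and for it $\epsilon_B=-\epsilon_A$. Consequently the total weight leaving $(A,B)$, and the part of it due to mergers, are

$$
T_{AB}=h\nabla_A\phi_{AB}-\nabla_A(h\phi_{AB}),\qquad S_{AB}=\nabla_B(h\phi_{AB})-h\nabla_B\phi_{AB}.
$$

After the step, the left side of (3.5) for $i=j+1$ is

$$
\sum_{A,B}\{\nabla_{A\cup B}S_{AB}+\nabla_B(T_{AB}-S_{AB})\}=\sum_{A,B}(\nabla_AS_{AB}+\nabla_BT_{AB}).
$$

The terms containing $h\phi_{AB}$ cancel because the operators commute. What remains is

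$$
\sum_B\nabla_B\Big(h\sum_A\nabla_A\phi_{AB}\Big)-\sum_A\nabla_A\Big(h\sum_B\nabla_B\phi_{AB}\Big),
$$

which vanishes by hypothesis.

For $i>j+1$, outcomes with $\epsilon_{J_i}\ne0$ do not affect $h$. Thus $\nabla_{J_i}$ commutes with multiplication by $h$, and (3.5) passes from $\phi_{AB}$ to $S_{AB}$ and $T_{AB}$. The steps with $j>\tau$ are symmetric. ∎

After $k-1$ steps, only $\tau$ and its interval $J$ remain.

**Lemma 2.** *At this stage, suppose $\phi(y,J)>0$ and $y$ has a dummy outcome in a boundary cell of $J$. Then $f_y$ is a point mass.*

**Proof.** By symmetry, let the dummy be in the left boundary cell $c\le\tau$. Follow a sequence of transitions of positive weight ending in $(y,J)$. Cell $c$ is closed throughout.

If $c\ge2$, the elimination of $c-1$ was not a merger. At that step, $h$ was the indicator that cells $1,\dots,c-1$ are all closed. Since $r>0$, the removal changed $h$, so cells $1,\dots,c$ were all closed afterwards. If $c=1$, this is true from the start.

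If $c<\tau$, then $h=1$ both before and after any removal made in eliminating $c$. This contradicts $r>0$. Hence $c=\tau$ and $\mu_\tau(y)=\delta_0$. ∎

### 3.3. Proof of Theorem 1

Now $m(y)$ is the density of $u_\tau$ at $\theta_\tau$ under $M_y$. Integrating (3.2) over all $u$, and over $\{u_\tau\le\theta_\tau\}$, gives

$$
\sum_{o\in y}\epsilon_J(o)|M_{y-o}|=0,\qquad m(y)=\sum_{o\in y}\epsilon_J(o)\{p(y-o)-p(y)\}|M_{y-o}|. \tag{3.6}
$$

By (M), each term of the second sum is nonnegative. Remove a last item $o$ with probability equal to its term divided by $m(y)$, and put $z=y-o$. Almost surely $M_y$ and $M_z$ are nonzero.

Draw $U$ uniformly between $p(y)$ and $p(z)$. By (3.4), for $0\le v\le1$,

$$
\Pr(U\le v)=\sum_{y\text{ proper}}\sum_J\phi(y,J)\sum_{o\in y}\epsilon_J(o)\,|M_{y-o}|\,\{p(y-o)\wedge v-p(y)\wedge v\}.
$$

The terms with $p(y)\wedge v$ cancel by the first identity in (3.6). Collecting the others gives

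$$
\Pr(U\le v)=\sum_{z\text{ proper}}|M_z|\,\{p(z)\wedge v\}\,D(z),\qquad D(z)=\sum_J\sum_{o\text{ not dummy}}\epsilon_J(o)\phi(z+o,J).
$$

By Lemma 1, $D(z)$ is minus the corresponding sum over dummy outcomes. By Lemma 2, it vanishes unless $f_z$ is a point mass. In that case $p(z)$ is $0$ or $1$, so $p(z)\wedge v=v\,p(z)$. Therefore $\Pr(U\le v)=Cv$ for a constant $C$. Taking $v=1$ shows that $C=1$. ∎

## 4. The Main Theorem

The removal probabilities depend on the unknown $\theta$. The altered samples bound the effect of every removal sequence that can occur.

**Theorem 2.** *For every $n$, every $F$, all windows with endpoints on the grid, and every $\gamma\in(0,1)$,*

$$
\Pr\{F(t)<\underline q_\gamma\}\le\gamma,\qquad \Pr\{F(t)>\overline q_\gamma\}\le\gamma .
$$

**Proof.** First assume (3.1), and let $w$ be either of the samples $y,z$ of Theorem 1. We show that

$$
f_{\underline x}\preceq f_w\preceq f_{\overline x}. \tag{4.1}
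$$

By symmetry it suffices to prove the first relation.

Say that an interval *ends* when it is discarded, or at the last step. The intervals that end are disjoint. An item of type $\mathsf L$ or $\mathsf R$ is removed only when an interval containing its index ends. An item of type $\mathsf E$ is removed either in a merger across its cell, or when an interval bounded by that cell ends. These two possibilities exclude each other. It follows that:

(a) at most one item of type $\mathsf L$ or $\mathsf R$ is removed at each index;

(b) at most one item of type $\mathsf E$ is removed from each cell;

(c) if items of type $\mathsf L$ or $\mathsf R$ are removed at $i<i'\le\tau$, then some cell $c$ with $i<c\le i'$ loses no item.

For (c), take the left boundary cell of the interval that ended with the removal at $i'$. Since $M_w\neq0$, a prior item has been removed only from cells with no subject of type $\mathsf E$.

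Above $t$, (a) shows that $w$ arises from $\underline x$ by restoring items of type $\mathsf L$ and removing items of types $\mathsf E$ and $\mathsf R$. Hence $\nu(\underline x)\preceq\nu(w)$.

At and below $t$, let $W$ be the word in $\mathsf E,\mathsf L,\mathsf R$ that lists the subjects in time order. The word defining $\mu_\tau(\underline x)$ is $W$ without its last $\mathsf L$. By (b), the word defining $\mu_\tau(w)$ is $W$ with an extra $\mathsf E$ in each cell that lost no item, and with censored letters deleted at some indices $i_1<\cdots<i_l$.

We pass from the first word to the second by operations that move upward, according to Lemma A.

1. If $l\ge1$ and the letter deleted at $i_l$ is an $\mathsf L$, move it later, to the place of the last $\mathsf L$ of $W$; nothing is needed if it is that last letter. Otherwise restore the last $\mathsf L$, if any.
2. For each $e<l$ such that the letter deleted at $i_e$ is an $\mathsf L$, move it to the cell supplied by (c) between $i_e$ and $i_{e+1}$, and change it to $\mathsf E$. These cells are distinct.
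3. Delete the required letters $\mathsf R$ and insert the remaining extra letters $\mathsf E$.

Thus $\mu_\tau(\underline x)\preceq\mu_\tau(w)$, and (4.1) follows. In particular,

$$
p(\overline x)\le U\le p(\underline x). \tag{4.2}
$$

The event $\theta_\tau<\underline q_\gamma$ is the event $p(\underline x)<\gamma$. It has probability at most $\gamma$ by Theorem 1. The upper limit is treated in the same way.

Finally we drop (3.1). There are finitely many possible lists $x$, their probabilities are continuous in $\theta$, and the limits do not depend on $\theta$. The two error probabilities are therefore lower semicontinuous in $\theta$. So the bounds extend to the closure of the set (3.1). ∎

By (M), $p(x)$ also lies between the two bounds in (4.2). Hence, under (3.1), the unaltered posterior satisfies, for every $\eta>0$,

$$
\sup_{0\le v\le1}\big|\Pr\{p(x)\le v\}-v\big|\le\eta+\Pr\{p(\underline x)-p(\overline x)>\eta\}.
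$$

Ordinary credible intervals are thus nearly exact whenever the posterior is insensitive to the alterations of Section 2.

One more elimination step handles the comparison of two groups.

**Theorem 3.** *Let $x$ and $x'$ be independent doubly censored samples from $F$ and $F'$, each with its own grid containing $t$ and its censoring times. Let $V\sim f_{\underline x}$ and $V'\sim f_{\overline{x'}}$ be independent given the data, and let $q$ be the smallest $\gamma$-quantile of $V-V'$. Then*
$$\Pr\{F(t)-F'(t)<q\}\le\gamma .$$

**Proof.** Put $\Delta=F(t)-F'(t)$. By lower semicontinuity, we may assume (3.1) for both samples and $\Delta\ne0$. Carry out the steps of Section 3.1 in each sample, and let $\Phi_{JJ'}$ be the product of the two weights. It satisfies (3.5) in both $J$ and $J'$.

Let $u$ and $u'$ be the two remaining coordinates. We eliminate $u$ while holding $u-u'=\Delta$. Define $h(y,y')$ by the first rule that applies.

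- If $f_y$ is $\delta_0$ or $\delta_1$, set $h=1$ or $h=0$, respectively.
- If $f_{y'}$ is $\delta_0$ or $\delta_1$, set $h=1$ or $h=0$, respectively.
- Otherwise, let $h$ be the probability of $u\le F(t)$ under the density proportional to $f_y(u)f_{y'}(u-\Delta)$.

Since $0<|\Delta|<1$, the two factors have no common discontinuity. So (3.2) gives (3.3) with $\epsilon_J+\epsilon_{J'}$ in place of $\epsilon_A$, and with $m'$ the density of $u-u'$ at $\Delta$. All terms are nonnegative by (M). Remove an item accordingly.

If the item belongs to the first sample, use $-\epsilon_{J'}$ in the last step. If it belongs to the second, use $\epsilon_J$. Each of the corresponding translations increases $u-u'$ at unit speed. The conservation law for the last step reads

$$
\sum_{J,J'}\Big[\nabla_J\{h\nabla_{J'}\Phi_{JJ'}-\nabla_{J'}(h\Phi_{JJ'})\}-\nabla_{J'}\{h\nabla_J\Phi_{JJ'}-\nabla_J(h\Phi_{JJ'})\}\Big]=0,
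$$

and it holds by commutativity and (3.5).

Suppose the interval used in the last step has a dummy in a boundary cell, in a state of positive weight. By Lemma 2, the law of its sample is a point mass. Positive weight also requires that the removal from the other sample changed $h$. By the definition of $h$, the law of that sample must then be a point mass too.

Section 3.3 now applies, with $p$ the probability of $u-u'\le\Delta$ under the product of the two laws. It produces a uniform variable $U$. In the last two steps, each sample loses one item having nonzero $\epsilon$ for its final interval. So the proof of (4.1) applies to each sample, and

$$
U\le\Pr(V-V'\le\Delta\mid x,x').
$$

The right side is less than $\gamma$ exactly when $\Delta<q$. ∎

Exchanging the samples gives an upper limit for the difference. We next check that the one-sample limits are not wasteful in large samples.

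**Theorem 4.** *Let the grid be fixed, let the windows be i.i.d., and assume (3.1). Suppose that, for each cell, a subject has positive probability of an outcome of type $\mathsf E$ in that cell. Let $\hat u_\tau$ be the maximum likelihood estimator of $F(t)$, and let $\sigma^2$ be the corresponding diagonal entry of the inverse Fisher information. Then, in probability,*

$$
\sqrt n(\underline q_\gamma-\hat u_\tau)\to-z_\gamma\sigma,\qquad \sqrt n(\overline q_\gamma-\hat u_\tau)\to z_\gamma\sigma,
$$

*where $z_\gamma$ is the upper $\gamma$-quantile of the standard normal law.*

**Proof.** The outcomes follow a finite multinomial model whose probabilities are constant multiples of the $u_b-u_a$. The assumption on the cells makes the information nonsingular and provides uniformly consistent tests. By the parametric Bernstein-von Mises theorem (van der Vaart (1998), Theorem 10.1), the posterior of $\sqrt n(u_\tau-\hat u_\tau)$ converges in total variation to $N(0,\sigma^2)$, in probability. This holds for every prior with a positive continuous density near $\theta$.

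Fix $n_0$, and condition on the first $n_0$ subjects, on the event that they show every possible outcome. For all $n\ge n_0$, the items removed in forming $\underline x$ can be taken to be the same ones among these subjects. Then $f_{\underline x}$ is the posterior based on the later subjects, under a fixed proper prior whose density is a polynomial, positive at $\theta$. Its quantiles therefore behave as claimed, and the same holds for $\overline x$. The conditioning event has probability tending to one as $n_0\to\infty$. ∎

## 5. Illustration

The law $\mu_\tau(\underline x)$ depends only on the time order of the observations at or below $t$. So the part of the grid below $t$ need not be known in order to compute the lower limit, and it may be arbitrarily fine.

In particular, suppose all left censoring times are at most $t$. Censor the data on the right at $t$, so that $\tau=k$. The lower limit then uses a single unit of prior mass, above $t$, and omits the latest observation of type $\mathsf L$. By Theorem 2 it is valid however the left and right censoring times interleave, including when they are continuously distributed. With no left censoring, it is the beta product lower limit for $F(t)$. With no censoring at all, it is the Clopper-Pearson limit.

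As an example, take seven subjects. Five are recorded before $t$, in the order exact, right censored, left censored, exact, left censored. The other two survive beyond $t$. Omitting the last $\mathsf L$ leaves the word $\mathsf{ERLE}$, and the recursion is

$$
\delta_0\ \to\ 1\ \to\ 1-u\ \to\ u(1-u)\ \to\ \frac{u^2}{2}-\frac{u^3}{3}.
$$

The two survivors contribute $(1-u)^2$, so $f_{\underline x}(u)\propto u^2(3-2u)(1-u)^2$. This is the equal mixture of the $\mathrm{Beta}(3,3)$ and $\mathrm{Beta}(3,4)$ laws. Its 5% quantile, about $0.168$, is a lower confidence limit for $F(t)$ with coverage at least 95%.

We do not know whether a number of alterations independent of the grid suffices for both limits at once.

## A. Appendix

Words in $\mathsf E,\mathsf L,\mathsf R$ are applied to $\delta_0$ in time order. In the proof below, juxtaposed operators denote composition as usual.

**Lemma A.** *Each of the following changes to a word moves its result weakly up in the order $\preceq$: inserting $\mathsf E$ or $\mathsf L$; deleting $\mathsf R$; changing $\mathsf L$ to $\mathsf E$; moving an $\mathsf L$ to a later position.*

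**Proof.** Let $\mathcal C$ consist of $\delta_0$ and the polynomials $f>0$ on $(0,1)$ for which $\log f(e^s)$ is concave on $s<0$. Clearly $\mathsf L$ and $\mathsf R$ preserve $\mathcal C$. So does $\mathsf E$, because

$$
\mathsf Ef(e^s)=\int_{-\infty}^sf(e^w)e^w\,dw,
$$

and the indefinite integral of a log-concave function is log-concave (Prékopa (1973)).

All three operators preserve $\preceq$. For $\mathsf E$, note that $\mathsf Eg/\mathsf Ef$ is a running weighted average of $g/f$, and that $\mathsf E\delta_0=1\preceq\mathsf Eg$. Also $\mathsf L$ and $\mathsf R$ commute. It is therefore enough to show that, for $f\in\mathcal C$,

$$
\mathsf Rf\preceq f\preceq\mathsf Lf\preceq\mathsf Ef,\qquad \mathsf E\mathsf Lf\preceq\mathsf L\mathsf Ef .
$$

These relations are immediate for $f=\delta_0$, and the first two are obvious in general. For the others, write

$$
\frac{\mathsf Ef(u)}{\mathsf Lf(u)}=\int_0^1\frac{f(\rho u)}{f(u)}\,d\rho,\qquad \frac{\mathsf E\mathsf Lf(u)}{\mathsf L\mathsf Ef(u)}=\frac{\int_0^1\rho f(\rho u)\,d\rho}{\int_0^1f(\rho u)\,d\rho}.
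$$

By concavity, $f(\rho u)/f(u)$ is nondecreasing in $u$ for each $\rho<1$. So the first ratio is nondecreasing. For $u<u'$, concavity also makes $f(\rho u')/f(\rho u)$ nonincreasing in $\rho$. The second ratio is the mean of $\rho$ under the density proportional to $f(\rho u)$, and is therefore nonincreasing in $u$. ∎
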